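\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HX}{\mathcal{H}_X}
\newcommand{\HY}{\mathcal{H}_Y}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}_n}
\newcommand{\cB}{\mathcal{B}_n}
\newcommand{\cV}{\mathcal{V}_n}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Exact Learning Rates for Regularized Conditional Mean Embedding\\ with Gaussian Kernels and Gaussian Inputs}
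\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the learning rate of the kernel ridge estimate of the conditional mean embedding (CME) when the input is a standard Gaussian variable and the input kernel is Gaussian with a fixed bandwidth $h$. For a misspecified target with source exponent $\beta\in(0,1)$, the theorem of Li, Meunier, Mollenhauer and Gretton gives the rate $n^{-\beta}$ up to logarithms, while an accompanying remark asserts a nearly parametric rate for every $\beta>0$. We show that the true rate is $n^{-r(\beta)+o(1)}$, where $r(\beta)>\beta$ is determined by an obstacle problem in the complex plane. This rate is achievable for every such target, and jointly Gaussian variables show that no choice of the regularization parameter improves it. The exponent equals one exactly when $\beta\ge t/\artanh t$, with $t=(1+4/h^2)^{-1/2}$. Above this threshold we obtain the rate $O(\log n/n)$. Below it the estimator loses a power of $n$ on every distribution with nondegenerate noise, although $O(\log n/n)$ remains achievable by other methods.
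\end{abstract}

\section{Introduction}
The conditional mean embedding of $Y$ given $X$ is the function
\[
F_*(x):=\E[k_Y(\cdot,Y)\mid X=x],
\]
which takes values in the reproducing kernel Hilbert space (RKHS) of a kernel $k_Y$ \cite{song,park}. It is usually estimated by vector-valued ridge regression with a kernel $k_X$ on the inputs \cite{grune}. Li, Meunier, Mollenhauer and Gretton \cite{li22}, extending \cite{fs}, analysed this estimator when $F_*$ lies in an interpolation space $[\cG]^\beta$ that may be larger than the hypothesis space. Up to logarithms, their bound on the squared $L_2$ error is $n^{-\beta/\max\{\alpha,\beta+p\}}$, where $p$ measures the eigenvalue decay and $\alpha$ is the exponent of an embedding into $L_\infty$.

The most attractive consequence is the fast rate for Gaussian kernels, which \cite{li22} first discusses for uniform inputs on a bounded set. The closing remark of \cite[Section 5]{li22} extends the conclusion to subgaussian inputs: since the eigenvalues decay geometrically, $\alpha$ is taken to be arbitrarily small, and every $\beta>0$ would give a nearly parametric rate. We ask how much of this holds when the input is itself Gaussian. Existing theory does not answer the question, for two reasons.
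\begin{enumerate}\itemsep0pt
\item For Gaussian inputs the embedding property fails for every $\alpha<1$ (Remark~\ref{rem:emb}). The theorem of \cite{li22} therefore gives only the exponent $\beta$. Later work removes boundedness assumptions and covers other spectral algorithms \cite{zhang,li24,meunier}, but has the same dependence on $\alpha$. The sharper analysis of the Gaussian kernel in \cite{dommel} requires a density bounded below on a cube.
\item Minimax lower bounds cannot reveal a polynomial loss, since the rate $\log n/n$ is achievable for every $\beta>0$ (Remark~\ref{rem:minimax}). The saturation bound for ridge regression in \cite{meunier} concerns the opposite regime of very smooth targets.
\end{enumerate}

The difficulty is one of extrapolation. The sample covers only $|x|\lesssim\sqrt{2\log n}$, and a rough target calls for a regularization parameter far below $1/n$, at which the fit can be very large just outside that range. The instability of unweighted polynomial least squares, in particular with Hermite polynomials, is well known \cite{cdl,tang}, and optimal extrapolation of analytic functions is studied in \cite{demanet,batenkov}. Approximate learning curves for mismatched Gaussian process models were derived in \cite{sollich}. To our knowledge, the exact exponent of ridge regression in the present model has not been found before, even for real outputs.

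In this paper we attach to each regularization level an \textbf{extremal subharmonic function}, which records how large a function with small regularized empirical norm can be. From it we obtain an \textbf{upper bound for every target in $[\cG]^\beta$}, whose exponent $r(\beta)$ is strictly larger than $\beta$ (Theorem~\ref{thm:upper}). We prove a \textbf{matching lower bound for jointly Gaussian variables}, along the whole learning curve (Theorem~\ref{thm:lower}). Finally, we identify an \textbf{explicit threshold for the fast rate}, which applies to individual distributions (Theorem~\ref{thm:indiv}).

Our treatment of the variance follows the standard use of envelopes and $\bar\partial$-estimates for Bergman kernels \cite{berman}, and our comparison functions come from classical weighted potential theory \cite{saff}. The main work concerns the bias, which is not a diagonal value of a reproducing kernel.

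\section{Background}\label{sec:bg}
Throughout, $X\sim\pi=\mathcal N(0,1)$ and $k_X(x,x')=\exp(-(x-x')^2/(2h^2))$ with $h>0$ fixed. Other means and variances reduce to this case by an affine change of variable. The output kernel is measurable, satisfies $k_Y(y,y)\le\kappa_Y^2$, and has a separable RKHS $\HY$. We write $\HX$ for the RKHS of $k_X$, and $\phi_X,\phi_Y$ for the canonical feature maps. Complex numbers are written $z=x+iy$.

{\bf Interpolation Spaces:} Set
\[
q:=4/h^2,\qquad t:=(1+q)^{-1/2},\qquad T:=\artanh t,\qquad \beta_c:=t/T\in(0,1).
\]
The integral operator of $k_X$ on $L_2(\pi)$ has the complete orthonormal eigensystem \cite[Section 4.3]{rw}
\[
\mu_j=(1-e^{-2T})e^{-2Tj},\qquad e_j(x)=\frac{t^{-1/4}}{\sqrt{2^jj!}}\,e^{-(1/t-1)x^2/4}H_j\Big(\frac{x}{\sqrt{2t}}\Big),\qquad j\ge0,
\]
where $H_j$ is the Hermite polynomial with leading coefficient $2^j$. The space $[\cG]^\beta$ of \cite{li22} consists of the $F\in L_2(\pi;\HY)$ for which $\|F\|_\beta^2:=\sum_j\mu_j^{-\beta}\|\int Fe_j\,d\pi\|_{\HY}^2$ is finite. We use the same notation for scalar functions. Thus $\|\cdot\|_0$ is the $L_2(\pi)$ norm and $\|\cdot\|_1$ is the RKHS norm. For $0<\beta\le1$ and $s=\tanh(\beta T)$, Mehler's formula gives
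\begin{equation}\label{eq:mehler}
\sum_j\mu_j^\beta|e_j(z)|^2=C_\beta\, e^{P_\beta(z)/2},\qquad P_\beta(z):=b_\beta x^2+q_\beta y^2,\qquad b_\beta:=1-\frac st,\quad q_\beta:=\frac1{st}-1 .
\end{equation}
Hence elements of $[\cG]^\beta$ have entire representatives, which we always use. As $\beta$ increases from $0$ to $1$, $q_\beta$ decreases from $\infty$ to $q$.

\begin{rem}\label{rem:emb}
Condition (EMB) of \cite{li22} requires $\sum_j\mu_j^\alpha e_j^2$ to be bounded on $\R$. Since $b_\alpha>0$ for $\alpha<1$, it holds only with $\alpha=1$, despite the geometric decay of the eigenvalues.
\end{rem}

{\bf The Regularized Estimator:} Given an i.i.d.\ sample $(x_i,y_i)_{i\le n}$ with input Gram matrix $\mathbf K$, the estimator is
\[
\hat F_\lambda(x)=\sum_{i=1}^nw_i(x)\phi_Y(y_i),\qquad w(x)=(\mathbf K+n\lambda\,\mathrm{Id})^{-1}\big(k_X(x_i,x)\big)_{i\le n}.
\]
Let $A_\lambda F:=\sum_iw_iF(x_i)$ be its noiseless version, and let $\sigma^2(x):=\E[\|\phi_Y(Y)-F_*(x)\|_{\HY}^2\mid X=x]\le\kappa_Y^2$. The risk given the inputs is
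\begin{equation}\label{eq:risk}
\cR(\lambda):=\E\big[\|\hat F_\lambda-F_*\|_0^2\mid x_1,\dots,x_n\big]=\cB(\lambda)+\sum_i\sigma^2(x_i)\|w_i\|_0^2 .
\end{equation}
We call $\cB(\lambda):=\|F_*-A_\lambda F_*\|_0^2$ the bias and $\cV(\lambda):=\sum_i\|w_i\|_0^2$ the variance. In the theorems, $o(1)$ denotes a term that tends to zero in probability.

{\bf Gaussian Pairs:} A \emph{Gaussian pair} is the model $Y=\theta X+\varsigma Z$, with $\varsigma>0$ and $Z\sim\mathcal N(0,1)$ independent of $X$, together with a Gaussian kernel $k_Y$ of bandwidth $h_Y$. Put $q':=4\theta^2/(h_Y^2+2\varsigma^2)$ and $c_0:=h_Y/(h_Y^2+2\varsigma^2)^{1/2}$. A Gaussian integral gives $\sigma^2(x)=1-c_0>0$ and
\begin{equation}\label{eq:pair}
\langle F_*(x),F_*(x')\rangle_{\HY}=c_0e^{-q'(x-x')^2/8}=c_0\,\E\, e^{i\xi(x-x')},\qquad \xi\sim\mathcal N(0,q'/4).
\end{equation}

\begin{lma}\label{lma:pair}
For $0<\beta<1$ and $\xi\in\R$ we have $\|e^{i\xi\,\cdot}\|_\beta^2=C'_\beta\exp(2\xi^2/q_\beta)$. Consequently, the CME of a Gaussian pair belongs to $[\cG]^\beta$ if and only if $q'<q_\beta$.
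\end{lma}

When $q'>q$, we call the solution $\beta\in(0,1)$ of $q_\beta=q'$ the \emph{index} of the pair. Every index in $(0,1)$ occurs.

\section{Extrapolation and the Extremal Function}
Measure the input in units of $\sqrt{2\log n}$, so that the sample fills $I:=[-1,1]$, and let $\lambda=n^{-\ell}$. Up to factors $n^{o(1)}$, a function $f$ with regularized empirical norm one satisfies $|f|^2\le n^{x^2}$ on $I$ because of the data, and $|f|^2\le n^{\ell+qy^2}$ on $\CC$ because of the penalty. Since $\log|f|$ is subharmonic, this leads to the following definition.

\begin{defn}\label{def:u}
For $\ell>0$, a subharmonic function $v$ on $\CC$ is \emph{admissible} if
\[
v(z)\le\ell+qy^2\ \text{ on }\CC\qquad\text{and}\qquad v(x)\le x^2\ \text{ on }I.
\]
Let $u_\ell$ be the pointwise supremum of the admissible functions. For $0<\beta<1$ define
\[
M(\ell):=\max_{x\in\R}\big(u_\ell(x)-x^2\big),\qquad N_\beta(\ell):=\max_{y\ge0}\big(u_\ell(iy)-q_\beta y^2\big),
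\]
\[
E_\beta(\ell):=\min\{1,N_\beta(\ell)\}-M(\ell),\qquad r(\beta):=\max_{\ell>0}E_\beta(\ell).
\]
\end{defn}

We will see that $n^{-N_\beta}$ is the size of the bias on the sample, and that $n^{M}$ is the factor by which extrapolation amplifies both bias and noise. These exponents admit explicit estimates in terms of
\[
\Gamma(\nu):=\frac{\nu\arcosh\nu-\sqrt{\nu^2-1}}{2t},\qquad\nu\ge1 .
\]

\begin{prop}\label{prop:exp}
The functions $M$ and $N_\beta$ are continuous and nondecreasing in $\ell$, and $N_\beta$ is continuous in $\beta$. Write $\nu:=\beta_c\ell$.
\begin{enumerate}\itemsep0pt
\item If $\nu\le1$, then $M(\ell)=0$ and $N_\beta(\ell)=\beta\ell$.
\item If $\nu>1$, let $\nu_->1$ solve $\nu_-+\beta_c\Gamma(\nu_-)=\nu$. Then
\[
0<\Gamma(\nu_-)\le M(\ell)\le\Gamma(\nu),\qquad \beta\ell\le N_\beta(\ell)\le\beta\ell+M(\ell).
\]
\item We have $r(\beta)=1$ for $\beta\ge\beta_c$, and $\beta/\beta_c<r(\beta)<1$ for $\beta<\beta_c$. Moreover,
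\[
r(\beta)\sim\frac{\beta}{\beta_c}\ \text{ as }\beta\downarrow0,\qquad 1-r(\beta)\sim\frac{\sqrt2}{3t}\Big(\frac{\beta_c}{\beta}-1\Big)^{3/2}\ \text{ as }\beta\uparrow\beta_c .
\]
\end{enumerate}
\end{prop}

\section{Learning Rate for Gaussian Inputs}
Our first theorem applies to every output kernel and every conditional distribution satisfying the source condition.

\begin{theo}\label{thm:upper}
Let $F_*\in[\cG]^\beta$ with $0<\beta<1$.
\begin{enumerate}\itemsep0pt
\item If $\ell>0$ and $\lambda_n=n^{-\ell+o(1)}$, then
\[
\cR(\lambda_n)\le n^{-E_\beta(\ell)+o(1)} .
\]
In particular, a suitable $\ell$ gives the rate $n^{-r(\beta)+o(1)}$.
\item If $\beta>\beta_c$ and $\lambda_n=(\log n/n)^{1/\beta}$, then $\cR(\lambda_n)=O_P(\log n/n)$.
\end{enumerate}
\end{theo}

Since $r(\beta)\ge\min\{1,\beta/\beta_c\}>\beta$, this improves \cite[Theorem 2]{li22} by a power of $n$ throughout the misspecified range. The second part recovers the fast rate, with the regularization proposed in \cite{li22}, on the interval $\beta>\beta_c$. This interval is short for common bandwidths: $\beta_c\approx0.93$ for $h=1$ and $\beta_c\approx0.80$ for $h=2$.

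\section{Lower Bound}
We now show that the exponent in Theorem~\ref{thm:upper} is exact at every regularization level.

\begin{theo}\label{thm:lower}
Consider a Gaussian pair of index $\beta\in(0,1)$. If $\ell>0$ and $\lambda_n=n^{-\ell+o(1)}$, then
\[
\cB(\lambda_n)=n^{M(\ell)-N_\beta(\ell)+o(1)},\qquad \cV(\lambda_n)=n^{M(\ell)-1+o(1)},\qquad \cR(\lambda_n)=n^{-E_\beta(\ell)+o(1)} .
\]
Furthermore,
\[
\inf_{\lambda>0}\cR(\lambda)=n^{-r(\beta)+o(1)} .
\]
\end{theo}

A pair of index slightly larger than $\beta$ lies in $[\cG]^\beta$, and $r$ is continuous. Hence $r(\beta)$ is the largest exponent valid on all of $[\cG]^\beta$. The infimum allows $\lambda$ to depend on the true distribution and on the observed inputs.

In terms of the model parameters, a Gaussian pair is learned at the rate $n^{-1+o(1)}$ if and only if
\[
\frac{4\theta^2}{h_Y^2+2\varsigma^2}\le\frac{1}{t\tanh t}-1 .
\]
For example, with unit bandwidths this fails for $Y=2X+Z$. As $|\theta|\to\infty$, the exponent tends to zero. The threshold $\beta_c$ also governs distributions that are not Gaussian pairs.

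\begin{theo}\label{thm:indiv}
Suppose that $\sigma^2(X)\ge\sigma_0^2>0$ almost surely and that $F_*\notin[\cG]^\beta$ for some $\beta<\beta_c$. Then there are $\delta>0$ and an infinite sequence of sample sizes along which $\inf_{\lambda>0}\cR(\lambda)\ge n^{-1+\delta}$ with probability tending to one.
\end{theo}

For a given Gaussian pair, a sufficiently small bandwidth $h$ restores the fast rate. This remedy is not always available.

\begin{cor}\label{cor:chirp}
Let $Y\in\{0,1\}$ with $\phi_Y(0)\ne\phi_Y(1)$ and $\mathbb P(Y=1\mid X=x)=\frac12+\frac14\cos(x^2)$. For every fixed $h>0$, the source condition holds with some $\beta>0$, and the conclusion of Theorem~\ref{thm:indiv} holds.
\end{cor}

\begin{rem}\label{rem:minimax}
The loss is due to the estimator. The series estimator $\sum_{j<m}e_j\,n^{-1}\sum_i e_j(x_i)\phi_Y(y_i)$, which uses knowledge of $\pi$, has risk at most $\kappa_Y^2m/n+\mu_m^\beta\|F_*\|_\beta^2$. This is $O(\log n/n)$ for every $\beta>0$ when $m$ is a large multiple of $\log n$. For bounded real outputs on compact domains, a randomized and truncated variant of ridge regression avoids the embedding condition without knowing the input distribution \cite{jun}.
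\end{rem}

\begin{rem}
The lower bounds are not caused by rare outputs. Given the inputs, the noise part of $\hat F_\lambda$ is a sum of independent centred terms of norm at most $2\kappa_Y\|w_i\|_0$. Its fourth moment is therefore $O(\cV^2)$. When $\sigma^2\ge\sigma_0^2$, the Paley--Zygmund inequality shows that $\|\hat F_\lambda-F_*\|_0^2\ge\cR(\lambda)/2$ with conditional probability bounded away from zero.
\end{rem}

\section{Conclusion}
We have found the exact exponent of the regularized CME estimator for a Gaussian kernel and a Gaussian input, over the whole misspecified range. It is always better than the exponent supplied by the embedding property, and it equals one only above an explicit smoothness threshold. Jointly Gaussian variables already realize the worst case.

The analysis covers one-dimensional inputs, a fixed bandwidth and the $L_2$ error, and the lower bounds concern regularization parameters chosen without the outputs. Below the threshold we have characterized $r(\beta)$ variationally and bounded it explicitly, but we have not given a closed form. In higher dimensions, the natural analogue of $u_\ell$ is a plurisubharmonic envelope.

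\begin{thebibliography}{99}\itemsep0pt
\bibitem{batenkov} D.~Batenkov, L.~Demanet and H.~N. Mhaskar. Stable soft extrapolation of entire functions. \emph{Inverse Problems}, 35, 2019.
\bibitem{berman} R.~J. Berman. Bergman kernels for weighted polynomials and weighted equilibrium measures of $\CC^n$. \emph{Indiana Univ. Math. J.}, 58, 2009.
\bibitem{caff} L.~A. Caffarelli. The obstacle problem revisited. \emph{J. Fourier Anal. Appl.}, 4, 1998.
\bibitem{cdl} A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13, 2013.
\bibitem{demanet} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem{dommel} P.~Dommel and R.~Lakshmanan. Uniform convergence for Gaussian kernel ridge regression. arXiv:2508.11274, 2025.
\bibitem{es} A.~Eremenko and M.~Sodin. The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. \emph{St. Petersburg Math. J.}, 3, 1992.
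\bibitem{fs} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{JMLR}, 21, 2020.
\bibitem{grune} S.~Gr\"unew\"alder, G.~Lever, L.~Baldassarre, S.~Patterson, A.~Gretton and M.~Pontil. Conditional mean embeddings as regressors. \emph{ICML}, 2012.
\bibitem{horm} L.~H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.}, 113, 1965.
\bibitem{jun} K.-S. Jun, A.~Cutkosky and F.~Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. \emph{NeurIPS}, 2019.
\bibitem{li22} Z.~Li, D.~Meunier, M.~Mollenhauer and A.~Gretton. Optimal rates for regularized conditional mean embedding learning. \emph{NeurIPS}, 2022. arXiv:2208.01711.
\bibitem{li24} Z.~Li, D.~Meunier, M.~Mollenhauer and A.~Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \emph{JMLR}, 25, 2024.
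\bibitem{meunier} D.~Meunier, Z.~Shen, M.~Mollenhauer, A.~Gretton and Z.~Li. Optimal rates for vector-valued spectral regularization learning algorithms. \emph{NeurIPS}, 2024.
\bibitem{park} J.~Park and K.~Muandet. A measure-theoretic approach to kernel conditional mean embeddings. \emph{NeurIPS}, 2020.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{rw} C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{saff} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{sollich} P.~Sollich. Gaussian process regression with mismatched models. arXiv:cond-mat/0106475, 2001.
\bibitem{song} L.~Song, J.~Huang, A.~Smola and K.~Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. \emph{ICML}, 2009.
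\bibitem{shs} I.~Steinwart, D.~Hush and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{tang} T.~Tang and T.~Zhou. On discrete least-squares projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification. \emph{SIAM J. Sci. Comput.}, 36, 2014.
\bibitem{zhang} H.~Zhang, Y.~Li and Q.~Lin. On the optimality of misspecified spectral algorithms. \emph{JMLR}, 25, 2024.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
\paragraph{Sketch of Proof.} We replace the empirical norm by a weighted maximum over $I$, after which Definition~\ref{def:u} controls extrapolation. For the bias, we cut off the target along a suitable contour and correct the result to an entire function. Appendices~\ref{sec:obstacle} and~\ref{sec:aux} supply the properties of $u_\ell$ and the proofs of Lemmas~\ref{lma:sample} and~\ref{lma:dbar}. They do not rely on any of the theorems.

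\paragraph{Conventions.} Let $L:=\log n$. We rescale the input by $x\mapsto x/\sqrt{2L}$ and keep the same symbols. Then $\pi$ has density $c\sqrt L\,n^{-x^2}$ and $k_X(x,x')=n^{-q(x-x')^2/4}$. Scalar functions may be complex valued. By \cite{shs}, $\HX$ consists of the entire functions for which the integral below is finite. Together with Eq.~\eqref{eq:mehler}, this gives
\begin{equation}\label{eq:fock}
\|f\|_1^2=cL\int_\CC|f|^2n^{-qy^2}dA,\qquad |f(z)|^2\le\|f\|_1^2\,n^{qy^2},\qquad |f(z)|^2\le C\|f\|_\beta^2\,n^{P_\beta(z)} .
\end{equation}
Here $dA$ is area measure, and $c,C$ are positive constants independent of $n$. Define
\[
\|f\|_D^2:=\frac1n\sum_i|f(x_i)|^2,\qquad \tn{f}^2:=\|f\|_D^2+\lambda\|f\|_1^2,
\]
\[
S(f):=\max_{x\in I}|f(x)|^2n^{-x^2},\qquad S_\infty(f):=\sup_{x\in\R}|f(x)|^2n^{-x^2}.
\]
We write $a_n\preceq b_n$ if, for all $\varepsilon,K>0$, we have $a_n\le n^\varepsilon b_n+n^{-K}$ for large $n$. We write $a_n\approx b_n$ if this holds in both directions. A family of entire functions, depending on $n$, is \emph{tame} if $|f(z)|^2\le n^{C(1+y^2)+bx^2}$ for some fixed $C$ and $b<1$.

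With $\varepsilon_n:=L^{-1/2}$, call the design $(x_i)_{i\le n}$ \emph{regular} if
\begin{itemize}\itemsep0pt
\item[(D1)] $\max_i|x_i|\le1+\varepsilon_n$ and $n^{-1}\sum_in^{x_i^2}\le L$;
\item[(D2)] each cell $Q=[jL^{-3},(j+1)L^{-3}]\subset[-1+\varepsilon_n,1-\varepsilon_n]$, $j\in\mathbb Z$, contains at least $n\pi(Q)/2$ points.
\end{itemize}

\begin{lma}\label{lma:sample}
The design is regular with probability tending to one. Uniformly over regular designs and over $f$ in a tame family,
\[
\|f\|_D^2\approx S(f),\qquad\|f\|_0^2\approx S_\infty(f),\qquad S(f')\preceq S(f),\qquad S_\infty(f')\preceq S_\infty(f).
\]
\end{lma}

Unless stated otherwise, we now fix an arbitrary sequence of regular designs and a sequence $\lambda=n^{-\ell+o(1)}$, and write $u=u_\ell$, $M=M(\ell)$ and $N=N_\beta(\ell)$. The arguments are deterministic and remain valid along subsequences, so their conclusions hold in probability.

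\begin{lma}\label{lma:dbar}
Let $\chi\in C_c^\infty(\CC)$ equal one near $z_0$. For $n\ge3$ and every $f$ holomorphic near $\supp\chi$, there is an entire $\tilde f$ with $\tilde f(z_0)=f(z_0)$ and
\[
\int_\CC|\chi f-\tilde f|^2n^{-u}dA\le C\sup_{\supp\nabla\chi}|f|^2n^{-u},
\]
where $C$ does not depend on $n$ or $f$.
\end{lma}

We record five estimates for repeated use. If $f$ is entire and $a>0$, then applying Definition~\ref{def:u} to $L^{-1}\log(|f|^2/a)$ gives
\begin{equation}\label{eq:key}
S(f)\le a\ \text{ and }\ |f|^2\le a\,n^{\ell+qy^2}\text{ on }\CC\quad\Longrightarrow\quad|f|^2\le a\,n^{u_\ell}\text{ on }\CC .
\end{equation}
The unit ball of $\tn{\cdot}$ is tame by Eq.~\eqref{eq:fock}. Lemma~\ref{lma:sample} and Eq.~\eqref{eq:key} thus give, uniformly in $f\in\HX$ and $z\in\CC$,
\begin{equation}\label{eq:stab}
|f(z)|^2\le n^{u(z)+o(1)}\tn{f}^2,\qquad\|f\|_0^2\le n^{M+o(1)}\tn{f}^2 .
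\end{equation}
The unit ball of $\|\cdot\|_\beta$ is also tame. By homogeneity and summation over an orthonormal basis of $\HY$, for all $\varepsilon,K>0$ and large $n$,
\begin{equation}\label{eq:emp}
\|F\|_D^2\le n^\varepsilon\|F\|_0^2+n^{-K}\|F\|_\beta^2\qquad(F\in[\cG]^\beta).
\end{equation}
The function $A_\lambda F$ minimizes $J(F,G):=\|F-G\|_D^2+\lambda\|G\|_1^2$ over $G$, and $J(F,G)=J(F,A_\lambda F)+\tn{G-A_\lambda F}^2$. Hence, whenever $\|\cdot\|_0^2\le\Lambda\tn{\cdot}^2$ on $\HX$, we have for scalar or vector-valued functions
\begin{equation}\label{eq:oracle}
\|F-A_\lambda F\|_0^2\le2\|F-G\|_0^2+2\Lambda J(F,G).
\end{equation}
Finally, Lemma~\ref{lma:u}(a) shows that $u\le x^2+o(1)$ on the disc of radius $1/L$ about $x\in I$, uniformly in $x$. If $v$ is holomorphic on a fixed neighbourhood of $I$, the mean value inequality therefore gives
\begin{equation}\label{eq:mean}
S(v)\le n^{o(1)}\int_\CC|v|^2n^{-u}dA .
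\end{equation}

\subsection{Bounding the Bias}
\begin{lma}\label{lma:bias}
Uniformly over scalar $f$ with $\|f\|_\beta\le1$, we have $J(f,A_\lambda f)\preceq n^{-N}$ and $\|f-A_\lambda f\|_0^2\preceq n^{M-N}$.
\end{lma}
\begin{proof}
By Eqs.~\eqref{eq:stab} and~\eqref{eq:oracle}, it suffices to find for each $\varepsilon>0$ a function $\tilde f\in\HX$ with
\[
J(f,\tilde f)\preceq n^{-N+\varepsilon},\qquad\|f-\tilde f\|_0^2\preceq n^{M-N+\varepsilon}.
\]
If $\beta_c\ell\le1$, then $M=0$ and $N=\beta\ell$. Take for $\tilde f$ the projection of $f$ onto the $e_j$ with $\mu_j\ge\lambda$. Both $\|f-\tilde f\|_0^2$ and $\lambda\|\tilde f\|_1^2$ are at most $\lambda^\beta$, and Eq.~\eqref{eq:emp} bounds $\|f-\tilde f\|_D^2$.

Suppose $\beta_c\ell>1$. Lemma~\ref{lma:contour} provides a cutoff $\chi$, equal to one near $I$, such that $P_\beta-u\le-N+\varepsilon$ on $\supp\nabla\chi$. By Lemma~\ref{lma:dbar} and Eq.~\eqref{eq:fock}, there is an entire $\tilde f$ for which $v:=\chi f-\tilde f$ satisfies
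\begin{equation}\label{eq:v}
\int|v|^2n^{-u}dA\le Cn^{-N+\varepsilon}.
\end{equation}
The function $P_\beta-\ell-qy^2$ is convex and is at most $P_\beta-u$. Since $\supp\chi$ lies in the convex hull of $\supp\nabla\chi$, this function is at most $-N+\varepsilon$ on $\supp\chi$. Together with Eq.~\eqref{eq:v} and $u\le\ell+qy^2$, this yields
\[
\lambda\|\tilde f\|_1^2\preceq\int\big(|\chi f|^2+|v|^2\big)n^{-\ell-qy^2}dA\le Cn^{-N+\varepsilon}.
\]
In particular $f-\tilde f$ is tame. It equals $v$ near $I$, so Eq.~\eqref{eq:mean} and Lemma~\ref{lma:sample} give $\|f-\tilde f\|_D^2\preceq n^{-N+\varepsilon}$. This proves the bound on $J$.

If a real $x$ lies in $\supp(1-\chi)$, some $x_1$ between $0$ and $x$ lies in $\supp\nabla\chi$. As $b_\beta<1$,
\[
P_\beta(x)-x^2\le P_\beta(x_1)-x_1^2\le u(x_1)-x_1^2-N+\varepsilon\le M-N+\varepsilon .
\]
Apply the mean value inequality to the entire function $f-\tilde f=(1-\chi)f+v$ on discs of radius $1/L$ centred on a bounded real interval. The last display controls the first summand. Eq.~\eqref{eq:v} and $u(x)\le x^2+M$ control the second. By compactness and upper semicontinuity, passing from the real line to these discs changes the exponents by $o(1)$. Thus $|f-\tilde f|^2n^{-x^2}\preceq n^{M-N+\varepsilon}$ on the interval, and tameness gives the same bound outside a sufficiently long interval. Lemma~\ref{lma:sample} completes the proof.
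\end{proof}

\subsection{Bounding the Variance}
Let $\hat C:=n^{-1}\sum_i\phi_X(x_i)\otimes\phi_X(x_i)$, and for real $x$ let $g_x:=(\hat C+\lambda)^{-1}\phi_X(x)$. This function represents evaluation at $x$ in the inner product of $\tn{\cdot}$. Therefore
\begin{equation}\label{eq:g}
\tn{g_x}^2=g_x(x)=\sup_{\tn{f}\le1}|f(x)|^2,\qquad w_i(x)=\frac{g_x(x_i)}{n},\qquad\cV(\lambda)=\frac1n\int\|g_x\|_D^2\,d\pi(x).
\end{equation}
Since $\|g_x\|_D^2=\langle\phi_X(x),\hat C(\hat C+\lambda)^{-2}\phi_X(x)\rangle$, the variance is nonincreasing in $\lambda$. By Eq.~\eqref{eq:stab} we have $\|g_x\|_D^2\le n^{u(x)+o(1)}$, and $u(x)\le\min\{x^2+M,\ell\}$. Integrating gives
\begin{equation}\label{eq:varup}
\cV(\lambda)\preceq n^{M-1}.
\end{equation}

\subsection{The Learning Rate}
Summing Lemma~\ref{lma:bias} over the coordinates of $F_*$ gives $\cB(\lambda)\preceq n^{M-N}$. With Eqs.~\eqref{eq:risk} and~\eqref{eq:varup}, this proves the first part of Theorem~\ref{thm:upper}.

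For the second part the design is random. Let $\lambda=(L/n)^{1/\beta}$, let $m=O(L)$ be the number of eigenvalues $\mu_j\ge\lambda$, and let $\mathbf e=(e_j)_{j<m}$. Choose $x_0>0$ with $\beta_c/\beta<x_0^2<1$. Since $1-b_\eta\sim\eta/\beta_c$ as $\eta\downarrow0$, we can fix $\eta\in(0,1)$ with $\eta/\beta<(1-b_\eta)x_0^2$. By Eq.~\eqref{eq:mehler},
\[
|\mathbf e(x)|^2\le\lambda^{-\eta}\sum_j\mu_j^\eta e_j(x)^2\le Cn^{\eta/\beta+b_\eta x^2}.
\]
Hence $|\mathbf e|^2\le Cn^{x_0^2}$ on $[-x_0,x_0]$, and $\int_{|x|>x_0}|\mathbf e|^2d\pi\to0$. The matrix $n^{-1}\sum_{i:|x_i|\le x_0}\mathbf e(x_i)\mathbf e(x_i)^\top$ therefore has mean $\mathrm{Id}+o(1)$ in operator norm, and its expected squared Frobenius deviation is at most $Cmn^{x_0^2-1}\to0$. With probability tending to one, $\|f\|_0^2\le2\|f\|_D^2$ on the span of $e_0,\dots,e_{m-1}$.

For $f\in\HX$, the component $f^\perp$ orthogonal to this span satisfies $\|f^\perp\|_0^2\le\lambda\|f\|_1^2$ and $\|f^\perp\|_D^2\le\|f\|_1^2\sum_{j\ge m}\mu_j\|e_j\|_D^2$. The last sum has expectation $O(\lambda)$. By the triangle inequality, there is $\Lambda=O_P(1)$ such that
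\[
\|f\|_0^2+\lambda\|f\|_1^2\le\Lambda\tn{f}^2\qquad(f\in\HX).
\]
Eq.~\eqref{eq:g} now gives $\tn{g_x}^2\le\Lambda\sum_j\frac{\mu_j}{\mu_j+\lambda}e_j(x)^2$, so $\cV(\lambda)=O_P(L/n)$. In Eq.~\eqref{eq:oracle}, take for $G$ the projection of $F_*$ onto the first $m$ eigenfunctions. Both $\|F_*-G\|_0^2$ and $\E J(F_*,G)$ are $O(\lambda^\beta)$, so $\cB(\lambda)=O_P(L/n)$. \qed

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:indiv}}
We use the set $\Omega$ and the points $y_*<y_+$ of Lemma~\ref{lma:u}, and denote by $\Omega_0$ the component of $\Omega$ containing $iy_*$. Both lower bounds rest on the following fact: a function that nearly attains the bound~\eqref{eq:key} at one point of $\Omega_0$ must extrapolate as badly as possible.

\begin{lma}\label{lma:prop}
Let $G=G_n$ be entire, with $S(G)\le n^{o(1)}$ and $|G|^2\le n^{\ell+qy^2+o(1)}$ uniformly on $\CC$. Suppose that $|G(z_n)|^2\ge n^{u(z_n)-o(1)}$ for points $z_n$ in a compact subset of $\Omega_0$. Then
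\[
S(G)\ge n^{-o(1)}\qquad\text{and}\qquad S_\infty(G)\ge n^{M-o(1)}.
\]
\end{lma}
\begin{proof}
The function $v_n:=L^{-1}\log|G|^2-u$ is subharmonic on the bounded domain $\Omega_0$, and $v_n\le o(1)$ by Eq.~\eqref{eq:key}. We claim that $\max_\Sigma v_n\to0$ for every nondegenerate closed line segment $\Sigma\subset\Omega_0$. Otherwise $v_n\le-\delta$ on $\Sigma$ along a subsequence. The harmonic measure of $\Sigma$ in $\Omega_0\setminus\Sigma$, extended by one on $\Sigma$, is bounded below on compact subsets of $\Omega_0$. The two-constants theorem \cite[Section 4.3]{ransford} then gives $v_n(z_n)\le-c\delta+o(1)$, a contradiction.

Suppose that $S(G)\le n^{-\delta}$ along a subsequence. Eq.~\eqref{eq:key}, with $a=n^{-\delta}$ and $\ell+2\delta$ in place of $\ell$, gives $v_n\le u_{\ell+2\delta}-\delta$, because $u\ge0$. The function $u_{\ell+2\delta}$ is upper semicontinuous and vanishes at $0$. So $v_n\le-\delta/2$ on $\Sigma=i[\eta,2\eta]$ for small $\eta$, contrary to the claim. This proves the first assertion, and also the second if $M=0$. If $M>0$, Lemma~\ref{lma:u}(c) places a maximizer $x_*$ of $u(x)-x^2$ in $\Omega_0$. Apply the claim to $\Sigma=[x_*-\eta,x_*+\eta]$ and let $\eta\downarrow0$.
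\end{proof}

\begin{lma}\label{lma:varlow}
We have $\cV(\lambda)\ge n^{M-1-o(1)}$.
\end{lma}
\begin{proof}
The $w_i$ form a tame family, as $\|w_i\|_1\le1/(n\lambda)$. Summing Lemma~\ref{lma:sample} over $i$ gives $n^{-1-x^2}\|g_x\|_D^2\preceq\cV(\lambda)$ for every real $x$. It remains to find $x$ with $\|g_x\|_D^2\ge n^{M+x^2-o(1)}$.

If $M=0$, take $x=0$. The function $f=\phi_X(0)$ has $f(0)=\|f\|_1=1$ and $\|f\|_D\le1$. The representing property gives $1\le\|g_0\|_D+\sqrt\lambda\,\tn{g_0}$. The last term tends to zero by Eq.~\eqref{eq:stab}, since $u(0)=0$.

If $M>0$, take a maximizer $x=x_*\in\Omega_0$ of $u(x)-x^2$. On a disc about $x_*$ write $u=2\Re\psi$ with $\psi$ holomorphic. Apply Lemma~\ref{lma:dbar} to $f=n^\psi$ and $z_0=x_*$, with $\chi$ supported in that disc. We obtain an entire $\tilde f$ with $|\tilde f(x_*)|^2=n^{u(x_*)}$ and $\int|\tilde f|^2n^{-u}dA\le C$. By Eqs.~\eqref{eq:fock} and~\eqref{eq:mean} and Lemma~\ref{lma:sample}, $\tn{\tilde f}\le n^{o(1)}$. Hence $\tn{g_{x_*}}^2\ge n^{u(x_*)-o(1)}$. Lemma~\ref{lma:prop} applies to $G=g_{x_*}/\tn{g_{x_*}}$ and $z_n=x_*$. With Lemma~\ref{lma:sample} it gives $\|G\|_D^2\ge n^{-o(1)}$, as required.
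\end{proof}

\begin{lma}\label{lma:biaslow}
For a Gaussian pair of index $\beta$, we have $\cB(\lambda)\ge n^{M-N-o(1)}$.
\end{lma}
\begin{proof}
Let $f_\omega(z):=n^{-i\omega z}$, so that $|f_\omega|^2=n^{2\omega y}$. In the rescaled variable, Eq.~\eqref{eq:pair} and Lemma~\ref{lma:pair} give
\begin{equation}\label{eq:waves}
\cB(\lambda)=c\sqrt L\int_\R\|f_\omega-A_\lambda f_\omega\|_0^2\,n^{-\omega^2/q_\beta}d\omega,\qquad\|f_\omega\|_\beta^2=Cn^{\omega^2/q_\beta}.
\end{equation}

\emph{The critical frequency.} Write $\upsilon(y)=u(iy)$ and set
\[
\omega_*:=q_\beta y_*,\qquad y_1:=\omega_*/q,\qquad a:=N-\omega_*^2/q_\beta=\upsilon(y_*)-2\omega_*y_* .
\]
By Lemma~\ref{lma:u}, $\upsilon'(y_*)=2\omega_*$, the derivative $\upsilon'$ is strictly decreasing on $(0,y_+]$, and $\upsilon'(y)=2qy$ for $y\ge y_+$. Thus $y_1>y_+$, and $\upsilon(y)-2\omega_*y$ is strictly increasing on $[0,y_*]$ and strictly decreasing on $[y_*,y_1]$. In particular,
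\begin{equation}\label{eq:ends}
a>0,\qquad a>\ell+qy_1^2-2\omega_*y_1 .
\end{equation}
Take any sequence $\omega=\omega_*+o(1)$, and put $f=f_\omega$, $\hat f=A_\lambda f$ and $\rho=f-\hat f$. Lemma~\ref{lma:bias} and Eq.~\eqref{eq:waves} give
\begin{equation}\label{eq:Jwave}
\|\rho\|_D^2+\lambda\|\hat f\|_1^2\preceq n^{-a}.
\end{equation}

\emph{Combining the two terms.} Eq.~\eqref{eq:Jwave} controls $\rho$ on $I$ and $\hat f$ on $\CC$. To obtain one function that satisfies both bounds, we differentiate the quotient $\hat f/f$. This is the Wronskian device of value distribution theory; see \cite{es} for a potential-theoretic counterpart. Define
\[
G:=n^{a/2}f\cdot(\hat f/f)'=n^{a/2}(\hat f'+i\omega L\hat f)=-n^{a/2}(\rho'+i\omega L\rho).
\]
Since $\rho$ is tame, the last expression and Lemma~\ref{lma:sample} give
\begin{equation}\label{eq:G}
S(G)\preceq n^a\|\rho\|_D^2\preceq1,\qquad S_\infty(G)\preceq n^a\|\rho\|_0^2 .
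\end{equation}
Eq.~\eqref{eq:Jwave} gives $|\hat f|^2\le n^{-a+\ell+qy^2+o(1)}$. The normal equation $\hat f=(n\lambda)^{-1}\sum_i\rho(x_i)k_X(\cdot,x_i)$ also gives $|\hat f|^2\le\lambda^{-2}n^{qy^2/2}$. Apply Cauchy's estimate on discs of radius $1/L$, using the first bound when $|y|$ is below a large constant and the second otherwise. We obtain $|G|^2\le n^{\ell+qy^2+o(1)}$ uniformly on $\CC$. By Eq.~\eqref{eq:key}, $|G|^2\le n^{u+o(1)}$.

\emph{Near equality at $iy_*$.} We have $|\rho(0)|^2\le S(\rho)\preceq n^{-a}$, so $\hat f/f$ tends to one at $0$. By Eq.~\eqref{eq:ends} and the first bound on $\hat f$, it tends to zero at $iy_1$. Its derivative therefore has modulus at least $1/(2y_1)$ at some point $i\zeta_n$ with $\zeta_n\in[0,y_1]$. This means that
\[
|G(i\zeta_n)|^2\ge n^{a+2\omega_*\zeta_n-o(1)}\ge n^{\upsilon(\zeta_n)-o(1)} .
\]
Comparison with $|G|^2\le n^{u+o(1)}$ shows that $\upsilon(\zeta_n)-2\omega_*\zeta_n\to a$, so $\zeta_n\to y_*$. Lemma~\ref{lma:prop} now gives $S_\infty(G)\ge n^{M-o(1)}$, and Eq.~\eqref{eq:G} yields $\|\rho\|_0^2\ge n^{M-a-o(1)}$.

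The sequence $\omega$ was arbitrary, so this bound is uniform over $|\omega-\omega_*|\le1/L$. Restricting the integral in Eq.~\eqref{eq:waves} to that interval proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The pair lies in $[\cG]^{\beta'}$ for all $\beta'<\beta$. Lemma~\ref{lma:bias} and continuity in $\beta'$ give $\cB(\lambda)\preceq n^{M-N}$. With Eq.~\eqref{eq:varup} and Lemmas~\ref{lma:varlow} and~\ref{lma:biaslow}, this proves the first display of the theorem, and hence the upper bound on the infimum.

For the lower bound, take any sequence $\lambda_n$. After passing to a subsequence, we may assume that $L^{-1}\log(1/\lambda_n)\to\ell\in[-\infty,\infty]$. If $0<\ell<\infty$, the exponent of the risk is $E_\beta(\ell)\le r(\beta)$. If $\ell=\infty$, the risk diverges, because $\cV$ is nonincreasing in $\lambda$ and $M$ is unbounded.

If $\ell\le0$, we show that $\cB(\lambda_n)\ge n^{-o(1)}$. Suppose instead that $\cB(\lambda_n)\le n^{-\delta}$ along a subsequence, with $0<\delta\le1$. The function $G=A_{\lambda_n}F_*$ has $\|G\|_1^2\le\kappa_Y^2/\lambda_n\le n^{o(1)}$. Eq.~\eqref{eq:emp}, used with $\beta/2$, gives $\|F_*-G\|_D^2\preceq n^{-\delta}$. Insert this $G$ into Eq.~\eqref{eq:oracle} at the regularization level $n^{-\delta}$, where $M(\delta)=0$. We get $\cB(n^{-\delta})\preceq n^{-\delta}$, whereas Lemma~\ref{lma:biaslow} gives $\cB(n^{-\delta})\ge n^{-\beta\delta-o(1)}$. This is a contradiction.
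\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indiv}]
Let $\beta_0:=\sup\{\beta\ge0:F_*\in[\cG]^\beta\}<\beta_c$. Choose $\ell>1/\beta_c$ and $\eta>0$ with $\ell(1+\eta)(\beta_0+\eta)<1$. Let $\Pi_m$ be the projection onto the eigenfunctions $e_j$ with $j\ge m$. Since $F_*\notin[\cG]^{\beta_0+\eta/2}$, there are infinitely many $m$ with $\|\Pi_mF_*\|_0^2\ge\mu_m^{\beta_0+\eta}$. For these $m$ choose $n$ so that $\lambda_0:=n^{-\ell}$ satisfies $\lambda_0^{1+\eta}/\mu_m\to1$.

For $\lambda\le\lambda_0$, monotonicity and Lemma~\ref{lma:varlow} give $\cR(\lambda)\ge\sigma_0^2n^{M(\ell)-1-o(1)}$, and $M(\ell)>0$.

For $\lambda\ge\lambda_0$, write $J_\lambda:=\min_GJ(F_*,G)$. The ratio $J_\lambda/\lambda$ is nonincreasing in $\lambda$. Moreover $J_{\lambda_0}\preceq\lambda_0^{\beta_0}$: take $G=0$ if $\beta_0=0$, and otherwise use Lemma~\ref{lma:bias} with $N_\beta\ge\beta\ell$ and $\beta\uparrow\beta_0$. With $\rho=F_*-A_\lambda F_*$, the normal equation shows that the $j$th coefficient of $A_\lambda F_*$ is $\frac{\mu_j}{n\lambda}\sum_i\rho(x_i)e_j(x_i)$. By Cauchy--Schwarz,
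\[
\|\Pi_mA_\lambda F_*\|_0^2\le\frac{J_\lambda}{\lambda^2}\sum_{j\ge m}\mu_j^2\|e_j\|_D^2\le\frac{J_{\lambda_0}}{\lambda_0^2}\sum_{j\ge m}\mu_j^2\|e_j\|_D^2 .
\]
The sum has expectation $O(\mu_m^2)$, so it is at most $L\mu_m^2$ with probability tending to one. The right side is then $\preceq\lambda_0^{\beta_0+2\eta}$, which is $o(\mu_m^{\beta_0+\eta})$ because $\beta_0+\eta<1$. Hence $\cB(\lambda)\ge\frac14\mu_m^{\beta_0+\eta}\ge cn^{-\ell(1+\eta)(\beta_0+\eta)}$ for all $\lambda\ge\lambda_0$. The two ranges together prove the theorem.
\end{proof}

\section{Properties of the Extremal Function}\label{sec:obstacle}
Write $u=u_\ell$ and $U:=u-\Re z^2$. In terms of $U$, the two constraints of Definition~\ref{def:u} become
\[
U\le O:=\ell+y^2/t^2-x^2\ \text{ on }\CC,\qquad U\le0\ \text{ on }I .
\]
Let $\gamma$ be the Green function of $\CC\setminus I$ with pole at infinity, so that $\gamma(\cosh w)=\Re w$ for $\Re w\ge0$.

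\paragraph{A comparison function.} For $\nu>0$ and $z=\sqrt\nu\cosh(\tau+i\varphi)$ with $\tau\ge0$, define
\[
W_\nu(z):=\frac\nu t\big(\tau-\sinh\tau\cosh\tau\cos2\varphi\big).
\]
This function is continuous, harmonic off $[-\sqrt\nu,\sqrt\nu]$, zero on that segment, and nonpositive on $\R$. It is subharmonic, because $\partial_\tau W_\nu\ge0$ at $\tau=0$. At infinity, $tW_\nu=\nu\log|z|-\Re z^2+O(1)$. For every $\vartheta>0$,
\begin{equation}\label{eq:W}
W_\nu(z)\le\frac{\nu\vartheta+y^2\coth\vartheta-x^2\tanh\vartheta}{t},\qquad\text{with equality on the ellipse }\tau=\vartheta .
\end{equation}
Indeed, for $\tau>0$ the right side is convex in $\vartheta$, its derivative vanishes at $\vartheta=\tau$, and its value there is $W_\nu(z)$.

Now let $\nu=\beta_c\ell$ and $\mathcal E:=\{\tau<T\}$. For $\vartheta=T$, the right side of Eq.~\eqref{eq:W} is $O$. Let $U^0$ equal $W_\nu$ on $\mathcal E$ and $O$ elsewhere. By Eq.~\eqref{eq:W} the two pieces agree to first order on $\partial\mathcal E$, and $\Delta O=2q>0$, so $U^0$ is subharmonic. Also $U^0\le O$ on $\CC$ and $U^0\le0$ on $\R$. Therefore
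\begin{equation}\label{eq:U0}
U^0\le U\le O,\qquad\text{and in particular }U=O\text{ outside }\mathcal E .
\end{equation}

\begin{lma}\label{lma:u}
Let $\Omega:=\{z\notin I:u(z)<\ell+qy^2\}$.
\begin{itemize}\itemsep0pt
\item[(a)] The function $u$ is admissible and even in $x$ and in $y$. It satisfies $u\ge qy^2$ on $\CC$ and $u\le\Re z^2+C\gamma$ near $I$. The set $\Omega$ is bounded and open, $u$ is harmonic on $\Omega$, and $u$ is $C^1$ off $I$.
\item[(b)] There is $y_+>0$ such that, for $y>0$, we have $iy\in\Omega$ exactly when $y<y_+$. The derivative of $\upsilon(y):=u(iy)$ is strictly decreasing on $(0,y_+)$. The maximum defining $N_\beta(\ell)$ is attained at a point $y_*\in(0,y_+)$.
\item[(c)] If $M(\ell)>0$, then $\Omega$ is connected and contains every real maximizer of $u(x)-x^2$.
\end{itemize}
\end{lma}
\begin{proof}
(a) The maximum principle on $\{0<\gamma<1\}$ gives $v\le\Re z^2+C\gamma$ there for all admissible $v$, with one constant $C$. The upper semicontinuous regularization of $u$ is subharmonic and inherits this bound. It is thus admissible, and so equals $u$. Symmetry is clear, and $qy^2$ is admissible. The set $\Omega$ is open by semicontinuity and bounded by Eq.~\eqref{eq:U0}. Poisson modification on a small disc in $\Omega$ preserves admissibility, so $u$ is harmonic on $\Omega$. Finally, a subharmonic function that lies below a smooth obstacle and is harmonic off the contact set is locally $C^{1,1}$ \cite{caff}. We apply this on $\CC\setminus I$.

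(b) For $c>0$, let $z^c$ be the reflection of $z$ in the line $x=c$. The function equal to $\max\{u(z),u(z^c)\}$ for $x\ge c$, and to $u$ elsewhere, is subharmonic, since it dominates $u$ and equals $u$ on the line. It is admissible because $|2c-x|\le x$ for $x\ge c$. So it equals $u$, and $u(2c+iy)\ge u(iy)$. Thus $u_{xx}(iy)\ge0$, and $\upsilon''(y)\le0$, whenever $iy\in\Omega$.

By (a), the function $k(y):=\upsilon(y)-qy^2$ is continuous on $[0,\infty)$, with $k(0)=0$, $k\le\ell$, and $k=\ell$ for large $y$. It is concave on each interval where $k<\ell$. Such an interval cannot have the value $\ell$ at both ends, so $\{k<\ell\}=[0,y_+)$. Since $k'(0+)>0$ and $k'=0$ on $[y_+,\infty)$, the function $k(y)-(q_\beta-q)y^2$ attains its maximum in $(0,y_+)$.

On $(0,y_+)$ the derivative $\upsilon'$ is analytic and nonincreasing. If it were constant, the holomorphic function $u_x-iu_y$ would be an imaginary constant on this segment, and hence on its component of $\Omega$. Then $u$ would be constant along the horizontal line through $iy_+/2$, and that line would never leave $\Omega$. This contradicts boundedness.

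(c) A maximizer $x_*$ has $|x_*|>1$ and $u_x(x_*)=2x_*\ne0$. As $u\le\ell$ on $\R$, this forces $u(x_*)<\ell$, so $x_*\in\Omega$. Also $\ell>u(x_*)>1$, so by (a) the connected set $\{0<\gamma<\eta\}$ lies in $\Omega$ for small $\eta$. Every component of $\Omega$ meets this set. Otherwise $\ell+qy^2-u$ would be positive and subharmonic on a bounded domain and zero on its boundary.
\end{proof}

The next lemma shows that the saddle on the imaginary axis determines the approximation error for the whole source class. It is the reason why Gaussian pairs are extremal.

\begin{lma}\label{lma:contour}
Suppose $\beta_c\ell>1$ and $0<\beta<1$. For every $\varepsilon>0$ there is $\chi\in C_c^\infty(\CC;[0,1])$, equal to one near $I$, such that $u-P_\beta\ge N_\beta(\ell)-\varepsilon$ on $\supp\nabla\chi$.
\end{lma}
\begin{proof}
\emph{Step 1.} We prove that, on the quadrant $\mathcal Q=\{x>0,\ y>0\}$,
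\begin{equation}\label{eq:hopf}
\Xi:=U_xU_y+4xy/t^2\ge0 .
\end{equation}
The function $\Xi$ is continuous off $I$. It vanishes where $U=O$, since the gradients agree there, and on the axes off $I$, by symmetry. On $\Omega$ the function $\Theta:=U_x-iU_y$ is holomorphic, and $\Xi=-\frac12\Im(\Theta^2-4z^2/t^2)$ is harmonic. By the minimum principle on $\mathcal Q\cap\Omega$, it remains to check that $\liminf\Xi\ge0$ at the points of $[0,1]$.

Since $\nu>1$, we have $U^0=0$ on $I$. From $U^0\le U\le C\gamma$ it follows that $U$ is continuous at the points of $I$ and vanishes there. As $\ell>1$, the function $w\mapsto U(\cosh w)$ is harmonic on a strip $0<\Re w<\eta$ and vanishes on $\Re w=0$. Extend it by Schwarz reflection. Because $U(\bar z)=U(z)$, the extension is odd in $w$. Its complex gradient is thus holomorphic, even and $2\pi i$-periodic, and equals $\Theta(\cosh w)\sinh w$ for $\Re w>0$. Hence it has the form $H(\cosh w)$, with $H$ holomorphic near $I$ and real on $\R$. Consequently,
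\[
\Theta(z)^2=\frac{H(z)^2}{z^2-1}=\frac{H(1)^2}{2(z-1)}+\tilde H(z),
\]
where $\tilde H$ is holomorphic near $[0,1]$ and real on $\R$. The first term has nonpositive imaginary part for $y>0$. This proves Eq.~\eqref{eq:hopf}.

\emph{Step 2.} With $s=\tanh(\beta T)$, let
\[
\Phi:=u-P_\beta=U+\frac{s x^2}{t}-\frac{y^2}{st},\qquad\Phi_\eta:=\Phi+\eta x^2\quad(\eta>0).
\]
If $\Phi_y=0$ at a point of $\mathcal Q$, then $U_y=2y/(st)$, and Eq.~\eqref{eq:hopf} gives $U_x\ge-2sx/t$. Therefore
\begin{equation}\label{eq:ridge}
\partial_y\Phi_\eta=0\quad\Longrightarrow\quad\partial_x\Phi_\eta>0\qquad\text{on }\mathcal Q .
\end{equation}
Write $N=N_\beta(\ell)$. Eq.~\eqref{eq:U0} and the equality case of Eq.~\eqref{eq:W} with $\vartheta=\beta T$ give $N\ge\beta\ell$. Hence $N>\beta T/t>s/t=\max_I\Phi$. Also $\Phi\le\ell-b_\beta x^2-(q_\beta-q)y^2$. For small $\eta$, the open set $\mathcal O:=\{\Phi_\eta>N-\eta\}$ is therefore disjoint from $I$ and bounded uniformly in $\eta$.

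We claim that the component of $\mathcal O$ containing $iy_*$ meets $\R$. If not, it lies in the upper half-plane, and $\Phi_\eta$ attains its maximum over it at a critical point. By Eq.~\eqref{eq:ridge} and symmetry, this point is on the imaginary axis. So the maximum is $N$, and $iy_*$ is a local maximum. However, $\Phi_{yy}(iy_*)=\upsilon''(y_*)-2q_\beta<0$. By the implicit function theorem, $\{\Phi_y=0\}$ is a smooth graph over the $x$-axis near $iy_*$. By Eq.~\eqref{eq:ridge}, $\Phi_\eta$ increases strictly along this graph for $x>0$, a contradiction.

By symmetry, $\mathcal O$ thus contains a path in $\overline{\mathcal Q}$ from the positive real axis to $iy_*$. Its four reflections form a closed curve in $\mathcal O$ that winds once around $I$. The component of the complement of this curve that contains $I$ is bounded. Let $\chi$ be a sufficiently fine mollification of its indicator. Then $\supp\nabla\chi\subset\mathcal O$, where $\Phi\ge N-C\eta$. Taking $\eta$ small proves the lemma.
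\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
For $\ell<\ell'$, the definition gives $u_\ell\le u_{\ell'}\le u_\ell+\ell'-\ell$. This proves monotonicity and continuity in $\ell$. Since $y_*^2\le\ell/(q_\beta-q)$, the function $N_\beta(\ell)$ is continuous in $\beta$, uniformly for bounded $\ell$.

The function $U-M$ is at most $U^0$ on $\partial\mathcal E$ and on $[-\sqrt\nu,\sqrt\nu]$, and $U^0$ is harmonic between these sets. Hence $U^0\le U\le U^0+M$. If $\nu\le1$, the segment lies in $I$, and the same argument gives $U=U^0$, so $M=0$. By Eq.~\eqref{eq:W} with $\vartheta=\beta T$, the function $U^0(iy)-y^2/(st)$ has maximum $\beta\ell$ inside $\mathcal E$, and it is decreasing in $y>0$ outside. This proves part 1 and the bounds on $N_\beta$ in part 2.

For $c\ge1$, let $V_c:=W_1+(c-1)\gamma/t$. This function is subharmonic, harmonic off $I$ and zero on $I$, and
\[
\max_\R V_c=\frac1t\max_{\tau\ge0}\Big(c\tau-\frac12\sinh2\tau\Big)=\Gamma(c).
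\]
The difference $V_c-W_c$ is bounded. The maximum principle, applied off $I$ and off $[-\sqrt c,\sqrt c]$ respectively, gives $W_c\le V_c\le W_c+\Gamma(c)$. Let $\nu>1$. Then $U\le V_\nu$ on $I\cup\partial\mathcal E$, and hence on $\mathcal E$. Since $U\le0$ on $\R\setminus\mathcal E$, we obtain $M\le\Gamma(\nu)$. Conversely, Eq.~\eqref{eq:W} with $\vartheta=T$ gives
\[
V_{\nu_-}\le\Gamma(\nu_-)+\nu_-/\beta_c+y^2/t^2-x^2=O .
\]
So $V_{\nu_-}\le U$ and $M\ge\Gamma(\nu_-)$. This proves part 2. Since $\Gamma'(\nu)=\arcosh(\nu)/(2t)$, it also shows that $M(\ell)\to\infty$ as $\ell\to\infty$, and that
\begin{equation}\label{eq:edge}
M(\ell)\sim\frac{\sqrt2}{3t}(\nu-1)^{3/2}\qquad\text{as }\nu\downarrow1 .
\end{equation}

For part 3, the bounds just proved give
\[
\min\{1,\beta\ell\}-M(\ell)\le E_\beta(\ell)\le\min\{1-M(\ell),\beta\ell\}.
\]
Thus $r=r(\beta)$ is positive and is attained at some $\ell_\beta$ in the bounded set $\{M\le1\}$. In particular, $r$ is continuous. For $\beta\ge\beta_c$, the choice $\ell=1/\beta$ gives $r=1$. For $\beta<\beta_c$, the right side is less than one for every $\ell$, so $r<1$. By Eq.~\eqref{eq:edge}, the left side exceeds $\beta/\beta_c$ for $\ell$ slightly above $1/\beta_c$.

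For $\beta<\beta_c$, the same display gives $\ell_\beta\ge r/\beta$ and
\[
M(r/\beta)\le1-r\le M(1/\beta).
\]
Put $\delta=\beta_c/\beta-1$ and let $\delta\downarrow0$. The right inequality gives $1-r=O(\delta^{3/2})$, so $\beta_cr/\beta-1\sim\delta$. Applying Eq.~\eqref{eq:edge} to both sides gives the asymptotics at $\beta_c$.

As $\beta\downarrow0$ we have $q_\beta\to\infty$. Since $\upsilon$ is continuous at $0$ and $N_\beta$ is monotone in $\ell$, it follows that $N_\beta\to0$ uniformly for bounded $\ell$. Hence $M(\ell_\beta)\le N_\beta(\ell_\beta)\to0$, so $\ell_\beta\le1/\beta_c+o(1)$. Then $r\le\beta\ell_\beta$ gives $r\sim\beta/\beta_c$.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}
\begin{proof}[Proof of Lemma~\ref{lma:sample}]
The first condition in (D1) fails with probability at most $2n^{1-(1+\varepsilon_n)^2}\to0$. The second then follows from Markov's inequality, since $\int_{-2}^2n^{x^2}d\pi=O(\sqrt L)$. Each of the $O(L^3)$ cells in (D2) has expected count at least $cL^{-3}e^{\sqrt L}$, so Chebyshev's inequality and a union bound give (D2).

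Fix $K$ and put $g:=fn^{-z^2/2}$. Derivatives of tame functions are tame, by Cauchy's estimate. So there is $R\ge2$ such that the region $|x|>R$ contributes at most $n^{-K}$ to $\|f\|_0^2$, $S_\infty(f)$ and $S_\infty(f')$. On $|z|\le4R$ we have $|g|\le n^C$. Hence a Taylor polynomial $p$ of degree $d=O(L)$ satisfies $|g-p|+|g'-p'|\le n^{-K}$ on $[-R,R]$.

On an interval of length at least one, Markov's polynomial inequality gives $\max|p'|\le2d^2\max|p|$. Since $f'n^{-x^2/2}=g'+Lxg$, this proves both derivative bounds. It also shows that, for large $n$, $|p|$ is at least half its maximum on some cell contained in the interval. Taking the interval $[-R,R]$ gives $\|f\|_0^2=c\sqrt L\int|g|^2dx\approx S_\infty(f)$.

Next take the interval $[-1+\varepsilon_n,1-\varepsilon_n]$. On each of its cells $n^{x^2}$ varies by a bounded factor, so (D2) and (D1) give
\[
\max_{|x|\le1-\varepsilon_n}|g|^2\preceq\|f\|_D^2=\frac1n\sum_i|g(x_i)|^2n^{x_i^2}\le L\max_{|x|\le1+\varepsilon_n}|g|^2 .
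\]
By Bernstein's inequality for the growth of a polynomial outside an interval, the maxima of $|p|$ over these two intervals differ by a factor $e^{O(d\sqrt{\varepsilon_n})}=n^{o(1)}$. As $K$ was arbitrary, $\|f\|_D^2\approx S(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:dbar}]
We use H\"ormander's theorem \cite[Section 2.2]{horm} in the following form. If $\psi-c|z|^2$ is subharmonic on $\CC$ for some $c>0$, and $\int|g|^2e^{-\psi}dA<\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\psi}dA\le(2/c)\int|g|^2e^{-\psi}dA$. Take $g=f\,\bar\partial\chi$ and
\[
\psi:=(L-1)u+qy^2+\log\frac{|z-z_0|^2}{4/q+|z-z_0|^2}.
\]
Since $\Delta\log(4/q+|z|^2)\le q$, we may take $c=q/4$. From $qy^2\le u\le\ell+qy^2$ we get $\psi\le Lu$ on $\CC$ and $\psi\ge Lu-C$ on $\supp\nabla\chi$. So the entire function $\tilde f:=\chi f-v$ satisfies the stated estimate. Near $z_0$, the function $v$ is holomorphic and $|v|^2/|z-z_0|^2$ is integrable, so $v(z_0)=0$.
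\end{proof}

The last two proofs use the original, unscaled variable.

\begin{proof}[Proof of Lemma~\ref{lma:pair}]
Integrate the generating function $e^{2\zeta w-w^2}=\sum_jH_j(\zeta)w^j/j!$ against $e^{i\sqrt{2t}\,\xi\zeta-(1+t)\zeta^2/2}d\zeta$. Comparing coefficients gives
\[
\Big|\int e^{i\xi x}e_j\,d\pi\Big|^2=Ce^{-2Tj}\,\frac{H_j(\eta)^2}{2^jj!}\,e^{-(1-t)\eta^2},\qquad\eta^2=\frac{2t\xi^2}{1-t^2}.
\]
By Mehler's formula, $\|e^{i\xi\,\cdot}\|_\beta^2$ is a constant multiple of $\exp\big((t-\tanh((1-\beta)T))\eta^2\big)$. Since $t-\tanh((1-\beta)T)=s(1-t^2)/(1-st)$, the exponent equals $2\xi^2/q_\beta$. For a Gaussian pair, Eq.~\eqref{eq:pair} gives $\|F_*\|_\beta^2=c_0\,\E\|e^{i\xi\,\cdot}\|_\beta^2$, which is finite exactly when $q'<q_\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chirp}]
The CME is a constant vector plus $\cos(x^2)$ times a nonzero vector. For real $c$, put $a=(1+t)/2-2itc$. Integrating the Hermite generating function against $e^{-a\zeta^2}d\zeta$ gives a multiple of $e^{(1/a-1)w^2}$. Hence $|\int e^{icx^2}e_j\,d\pi|\le C|1/a-1|^{j/2}$. This decays geometrically because $\Re a>1/2$. Taking $c=0,\pm1$ shows that $F_*\in[\cG]^\beta$ for some $\beta>0$.

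On the other hand, $|\cos z^2|\ge\sinh|2xy|$. If $F_*\in[\cG]^\beta$, Eq.~\eqref{eq:mehler} therefore forces $8|xy|\le P_\beta(z)$ for all $z$, that is, $b_\beta q_\beta\ge16$. At $\beta=\beta_c$ we have $s=\tanh t$, and
\[
b_{\beta_c}q_{\beta_c}=\frac{(t-\tanh t)(\coth t-t)}{t^2}\le\frac{(t^3/3)(1/t)}{t^2}=\frac13 .
\]
By continuity, $F_*\notin[\cG]^\beta$ for some $\beta<\beta_c$. Finally, $\sigma^2(x)\ge\frac3{16}\|\phi_Y(1)-\phi_Y(0)\|_{\HY}^2$, so Theorem~\ref{thm:indiv} applies.
\end{proof}

\end{document}
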